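\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ber}{\mathbf{Ber}}
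\newcommand{\Bin}{\mathbf{Bin}}
\newcommand{\Pois}{\mathbf{Pois}}
\newcommand{\DLap}{\mathbf{DLap}}
\newcommand{\Prof}{\mathbf{Prof}}
\newcommand{\pan}{\mathsf{pan}}
\newcommand{\shuf}{\mathsf{shuf}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\run}[1]{\cM\langle #1\rangle}

\title{Characterizing Robust Shuffle Privacy and Pan-Privacy\\ for All Label-Invariant Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical problem is \emph{label-invariant} if permuting the data domain does not change its answer. We determine the sample complexity of every such problem under \emph{pan-privacy} and under \emph{robust shuffle privacy}, for constant $\eps$ and up to one logarithmic factor. In each model, privacy is equivalent to a non-private requirement: the problem must remain solvable after an adversary inserts and deletes a few rare elements. On a large domain, the adversary's budget for pan-privacy is the square root of the number of elements seen exactly once. For robust shuffle privacy, it is the square root of the number of distinct elements seen. In each model, a single algorithm is nearly optimal for all label-invariant problems at once.

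The characterization yields the worst-case price of each model. A label-invariant problem that takes $n$ samples without privacy takes $\tilde O(n^{4/3})$ samples under pan-privacy and $\tilde O(n^{3/2})$ samples under robust shuffle privacy, whatever the domain size. Both exponents are tight. It also answers, for this class, the three questions of Balcer, Cheu, Joseph, and Mao about how the models compare. Every robust shuffle protocol converts to a pure pan-private algorithm at logarithmic cost. The reverse conversion has logarithmic cost when singletons are plentiful, and in general it must raise the sample complexity to the power $3/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The cost of differential privacy~\cite{DMNS06} depends on whom the data contributors trust. Two well-studied models lie between a fully trusted curator and no trust at all. A \emph{pan-private} algorithm~\cite{DNPRY10} reads raw data from a stream, but must remain private if its memory is exposed once. In the \emph{shuffle model}~\cite{CSUZZ19,EFMRTT19}, users send randomized messages through an anonymizing channel. A shuffle protocol is \emph{robust} if it remains private when only a $\gamma$ fraction of the users follow it.

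Balcer, Cheu, Joseph, and Mao~\cite{BCJM21} observed that the two models behave alike on basic problems over a domain of size $k$. In both, distinct elements can be counted with error $\Theta(\sqrt k)$, and uniformity can be tested with about $k^{2/3}$ samples. They asked when robust shuffle protocols can be made pan-private, when the opposite conversion is possible, and whether the models can be separated.

Both of their problems ignore the names of the domain elements. So do the problems of estimating entropy, support size, collision probability, and distance to uniformity. Without privacy, the \emph{profile} of the sample suffices for all such problems. This is the sequence $\phi=(\phi_1,\phi_2,\ldots)$, where $\phi_r$ counts the elements that appear exactly $r$ times. We determine how much of the profile each model can see.

\subsection{Our Contributions}
Let $D=\sum_{r\ge1}\phi_r$ be the number of distinct elements in the sample, and let $\phi_0=k-D$. Define
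\[
m_\pan(\phi)=\min(\phi_0,\phi_1)\qquad\text{and}\qquad m_\shuf(\phi)=\min(\phi_0,D).
\]
Let $\star\in\{\pan,\shuf\}$ and let $A$ be a large constant. Call a non-private algorithm \emph{$\star$-tolerant} if it succeeds even when an adversary replaces the profile $\phi$ of its Poisson-sized sample by any $\psi$ with
\[
\sum_{r\ge1}A^r|\psi_r-\phi_r|\le\sqrt{m_\star(\phi)}.
\]
The results below concern label-invariant problems on i.i.d.\ data. They treat $\eps$ and $\gamma<1$ as constants, and each conversion adds an arbitrarily small constant to the error probability. Figure~\ref{fig:results} gives a summary.

\begin{enumerate}
\item \emph{Privacy is equivalent to tolerance.} A $\star$-tolerant algorithm with $n$ samples gives a private algorithm in model $\star$ with $O(n\log n)$ samples (Theorem~\ref{thm:upper}). The private part of this algorithm does not depend on the problem. Conversely, a private algorithm in model $\star$ with $n$ samples gives a $\star$-tolerant algorithm with $O(n)$ samples (Theorem~\ref{thm:lower}). The converse holds for all $\delta\le1/\sqrt n$ and with no limit on memory or communication.

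\item \emph{The worst-case exponents are $4/3$ and $3/2$.} One can sample the profile of $n$ data points, up to small total variation distance, from $O(n^{4/3}\log n)$ data points under pan-privacy and from $O(n^{3/2}\log n)$ under robust shuffle privacy (Theorem~\ref{thm:price}). Neither exponent can be lowered (Theorems~\ref{thm:renyi} and~\ref{thm:sep}). In this sense, uniformity testing is a hardest label-invariant problem for pan-privacy, but not for robust shuffle privacy.

\item \emph{Pan-privacy is the more powerful model.} Every robust shuffle protocol can be made pure pan-private at a cost of $O(\log n)$. The reverse holds when a constant fraction of the distinct elements are expected to be singletons (Corollary~\ref{cor:convert}). Without that condition it fails: one problem takes $O(k\log k)$ samples under pan-privacy and $\Theta(k^{3/2}\log k)$ under robust shuffle privacy (Theorem~\ref{thm:sep}).

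\item \emph{The parameters $\delta$ and $\gamma$ hardly matter.} At a cost of $O(\log n)$, approximate pan-privacy becomes pure, and robustness against $1\%$ of the users becomes robustness against $99\%$ (Corollary~\ref{cor:convert}).
\end{enumerate}

As an example, we show that estimating R\'enyi entropy of integer order $d\ge2$ takes $\tilde\Theta(k^{1-1/(2d-1)})$ samples in both models (Theorem~\ref{thm:renyi}).

\begin{figure}[h]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Model & Adversary's budget & Worst problem & R\'enyi entropy & Stray mass\\ \hline\hline
Non-private & $0$ & $n$ & $\Theta(k^{1-1/d})$~\cite{AOST17} & $O(k\log k)$\\ \hline
Pan & $\sqrt{\min(\phi_0,\phi_1)}$ & $\tilde\Theta(n^{4/3})$ & $\tilde\Theta(k^{1-1/(2d-1)})$ & $O(k\log k)$\\ \hline
Robust shuffle & $\sqrt{\min(\phi_0,D)}$ & $\tilde\Theta(n^{3/2})$ & $\tilde\Theta(k^{1-1/(2d-1)})$ & $\Theta(k^{3/2}\log k)$\\ \hline
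\end{tabular}
\caption{The characterization and some resulting sample complexities, for constant $\eps$, constant $\gamma<1$, and $0<\delta\le1/\sqrt{\text{sample size}}$. The last column is the problem of Section~\ref{sec:sep} with $\alpha=1/(k\ln k)$.}
\label{fig:results}
\end{figure}

\subsection{Related Work}
Dwork, Naor, Pitassi, Rothblum, and Yekhanin~\cite{DNPRY10} and Mir, Muthukrishnan, Nikolov, and Wright~\cite{MMNW11} studied pan-private distinct counting. Amin, Joseph, and Mao~\cite{AJM20} proved the $\Theta(k^{2/3})$ bound for pure pan-private uniformity testing. Balcer et al.~\cite{BCJM21} transferred these lower bounds to robust shuffle protocols with $\gamma=1/3$ by padding the stream with dummy data. Their tester, later simplified by Canonne and Lyu~\cite{CL22}, satisfies approximate privacy, while their testing lower bound assumes pure privacy. Theorem~\ref{thm:renyi} with $d=2$ removes this assumption for constant $\eps$ and constant distance.

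Cheu and Ullman~\cite{CU21} used padding and a hybrid argument to obtain exponential separations between both models and central privacy. Nissim and Yan~\cite{NY21} extended this to realizable parity learning. These arguments pass through pan-privacy, so they do not distinguish the two models. Our conversion leaves the data distribution unchanged, and Lemma~\ref{lem:relabel} uses a freedom to reorder the data that only the shuffle model offers. Robustness is essential to such lower bounds: Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI25} showed that non-robust shuffle protocols can emulate any centrally private mechanism.

The closest algorithmic work is that of Ghazi, Kamath, Kumar, and Manurangsi~\cite{GKKM22}; see also Wu and Pagh~\cite{WP24}. Ghazi et al.\ recover the sorted histogram with $\ell_1$ error $\tilde O(\sqrt n)$ in both models, which privatizes symmetric estimators of low sensitivity. We borrow two of their ideas: discrete Laplace noise has a finite inverse filter, and the effect of hashing can be inverted. Our guarantee is of a different kind. It reproduces the distribution of the frequent counts, its error on the rare counts adapts to the instance, and it needs no sensitivity assumption.

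Treating frequent elements individually and rare elements through their moments is a standard approach to non-private symmetric problems, developed by Raskhodnikova, Ron, Shpilka, and Smith~\cite{RRSS09} and Valiant~\cite{Val11}. Raskhodnikova, Sivakumar, Smith, and Swanberg~\cite{RSSS21} studied private sampling in the central model.

\subsection{Organization}
Section~\ref{sec:prelims} defines the models and tolerance. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two directions of the characterization. Section~\ref{sec:cons} derives its consequences, and Section~\ref{sec:conc} lists open questions. Three technical lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelims}
A dataset is a finite sequence of \emph{rows}, each holding a \emph{label} in $[k]=\{1,\ldots,k\}$. We write $\tv$ for total variation distance. Two random variables are \emph{$\eta$-close} if their laws are within distance $\eta$. The variance of a complex random variable $X$ is $\E|X-\E X|^2$.

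\subsection{Differential Privacy}
\begin{definition}[Differential Privacy~\cite{DMNS06}]
A randomized map $\cM$ on $[k]^n$ is \emph{$(\eps,\delta)$-differentially private} if $\P[\cM(\vec x)\in E]\le e^\eps\,\P[\cM(\vec x\,')\in E]+\delta$ for all events $E$ and all $\vec x,\vec x\,'$ that differ in one row. The case $\delta=0$ is called \emph{pure}, and we then omit $\delta$.
\end{definition}

Post-processing preserves this guarantee. Applying the definition $r$ times gives group privacy.

\begin{fact}
\label{fact:group}
If $\cM$ is $(\eps,\delta)$-differentially private, $\vec x$ and $\vec x\,'$ differ in at most $r$ rows, and $f$ takes values in $[0,1]$, then $\E f(\cM(\vec x))\le e^{\eps r}\big(\E f(\cM(\vec x\,'))+r\delta\big)$.
\end{fact}

For $a\in(0,1]$, the discrete Laplace distribution $\DLap(a)$ gives $z\in\Z$ mass proportional to $e^{-a|z|}$. Let $\kappa=1/(4\sinh^2(a/2))\le a^{-2}$. For $Z\sim\DLap(a)$ and complex $v$ with $e^{-a}<|v|<e^a$, summing two geometric series gives
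\begin{equation}
\label{eq:pgf}
\E v^Z=\big(1-\kappa(v-1)^2/v\big)^{-1}.
\end{equation}
In particular, $Z$ has variance $2\kappa$ and $\E e^{\pm aZ/2}\le4/3$.

\subsection{Pan-privacy}
An \emph{online algorithm} starts in a random state and reads the rows in order. Each new state is a randomized function of the previous state and the current row. The output is a randomized function of the last state.

\begin{definition}[Pan-privacy~\cite{DNPRY10,AJM20}]
An online algorithm is \emph{$(\eps,\delta)$-pan-private} if, for each time $\tau$, the pair consisting of its state at time $\tau$ and its output is $(\eps,\delta)$-differentially private.
\end{definition}

\subsection{Shuffle Privacy}
In a \emph{shuffle protocol} $(\cR,\cA)$ for $n$ users, each user applies the randomizer $\cR$ to their row and obtains any number of messages. The analyzer $\cA$ receives the multiset of all messages. Both algorithms may use $n$ and public randomness.

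\begin{definition}[Robust Shuffle Privacy~\cite{BCJM21}]
A shuffle protocol is \emph{$(\eps,\delta,\gamma)$-robustly shuffle private} if, for each value of the public randomness, the multiset of messages sent by any set of at least $\gamma n$ users is an $(\eps,\delta)$-differentially private function of their rows.
\end{definition}

We use the shuffler only to compute sums.

\begin{theorem}[\cite{IKOS06,BBGN19}]
\label{thm:ikos}
Suppose each of at most $N$ users splits an input in $\Z_q$ into uniformly random additive shares. With $O(\sigma+\log q+\log N)$ shares per user, any two input vectors with the same sum yield multisets of shares that are $2^{-\sigma}$-close.
\end{theorem}

\subsection{Profiles and Tolerance}
A \emph{problem} $\Pi$ assigns a set $\Pi(p)$ of acceptable outputs to each distribution $p$ on $[k]$. A promise is expressed by accepting all outputs outside the promise. The problem is \emph{label-invariant} if permuting the coordinates of $p$ does not change $\Pi(p)$. An algorithm solves $\Pi$ with $n$ samples and \emph{error} $\beta_0$ if, for every $p$, its output on $n$ i.i.d.\ samples from $p$ lies in $\Pi(p)$ with probability at least $1-\beta_0$.

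The rows that share a label form a \emph{class}, and a class of size one is a \emph{singleton}. The profile $\phi=(\phi_r)_{r\ge1}$ counts the classes of each size. We write $|\phi|=\sum_rr\phi_r$ for the number of rows and $e_r$ for the profile of one class of size $r$. The quantities $D$, $\phi_0$, $m_\pan$, and $m_\shuf$ are as in the Introduction.

Let $\Prof(p,n)$ be the law of the profile of $\Pois(n)$ samples from $p$. We call $n$ the \emph{rate}. In such a sample, the counts of the labels $j$ are independent with laws $\Pois(np_j)$.

\begin{definition}[Tolerance]
For $A\ge2$, let $\|u\|_A=\sum_{r\ge1}A^r|u_r|$. A sequence $\psi$ of nonnegative integers is an \emph{$(A,\star)$-perturbation} of $\phi$ if $\|\psi-\phi\|_A\le\sqrt{m_\star(\phi)}$. A randomized map $\cT$ is an \emph{$(A,\star)$-tolerant solution} to $\Pi$ at rate $n$ with error $\beta_0$ if
\[
\P[\cT(\psi)\notin\Pi(p)]\le\beta_0
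\]
for every $p$ and every random pair $(\phi,\psi)$ in which $\phi\sim\Prof(p,n)$ and $\psi$ is an $(A,\star)$-perturbation of $\phi$. The coins of $\cT$ are independent of the pair.
\end{definition}

A perturbation adds at most $\phi_0$ classes, so it is again a profile over $[k]$. Since $m_\pan\le m_\shuf$, a $\shuf$-tolerant solution is also $\pan$-tolerant.

The next lemma lets us work with expectations. For $\phi\sim\Prof(p,n)$, put $\bar m_\pan=\min(\E\phi_0,\E\phi_1)$ and $\bar m_\shuf=\min(\E\phi_0,\E D)$.

\begin{lemma}
\label{lem:criterion}
Let $\beta\in(0,1)$, and let $\psi$ be a random sequence of nonnegative integers coupled with $\phi\sim\Prof(p,n)$. If $\E\|\psi-\phi\|_A\le\frac13\beta^{3/2}\sqrt{\bar m_\star+1}$, then $\psi$ is an $(A,\star)$-perturbation of $\phi$ with probability at least $1-3\beta$.
\end{lemma}
\begin{proof}
Each $X\in\{\phi_0,\phi_1,D\}$ is a sum of independent indicators. With probability at least $1-\beta$, we have $\max(X,1)\ge\beta(\E X+1)/5$. This is trivial if $\E X<4/\beta$, and otherwise it follows from Chebyshev's inequality. Together with Markov's inequality, this shows that with probability at least $1-3\beta$,
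\[
\|\psi-\phi\|_A\le\tfrac13\sqrt{\beta(\bar m_\star+1)}<\sqrt{\max(m_\star(\phi),1)}.
\]
If $m_\star(\phi)=0$, this forces $\psi=\phi$.
\end{proof}

\section{Upper Bound: From Tolerance to Privacy}
\label{sec:upper}
In this section we privately generate a perturbation of the profile of a fresh sample. Any tolerant solution can then be applied as post-processing.

\begin{theorem}
\label{thm:upper}
Fix $A\ge2$ and $\beta,\gamma\in(0,1)$. For all $k$, $n\ge2$, $\eps\in(0,1]$, and $\delta\in(0,1)$, there are algorithms $\cU_\pan$ and $\cU_\shuf$ that use $O(n\log(n)/\eps)$ samples and have the following properties.
\begin{enumerate}[label=\Roman*.]
\item $\cU_\pan$ is $\eps$-pan-private, and $\cU_\shuf$ is $(\eps,\delta,\gamma)$-robustly shuffle private.
\item For every $p$, the output of $\cU_\star$ on samples from $p$ can be coupled with $\phi\sim\Prof(p,n)$ so that it is an $(A,\star)$-perturbation of $\phi$ with probability at least $1-\beta$.
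\end{enumerate}
Thus an $(A,\star)$-tolerant solution at rate $n$ with error $\beta_0$ gives a private solution in model $\star$ with $O(n\log(n)/\eps)$ samples and error $\beta_0+\beta$.
\end{theorem}

Let $t=2$ for pan-privacy and $t=\lceil1/\gamma\rceil$ for shuffle privacy. Every counter in our algorithms will carry $t$ independent discrete Laplace noises. In this section, $C$ denotes a sufficiently large constant that depends only on $A$, $\beta$, and $t$, and may change from line to line.

\subsection{Simulating Frequent and Rare Labels}
An \emph{$(x,a)$-count} is the sum of a $\Pois(x)$ variable and $t$ variables with law $\DLap(a)$, all independent. By Chernoff bounds for the two parts, an $(x,a)$-count $Y$ satisfies
\begin{equation}
\label{eq:tail}
\P[|Y-x|\ge s]\le Ce^{-as/C}\qquad\text{for all }s\ge x/2.
\end{equation}

We will observe $(\lambda/\rho,a)$-counts for a small $\rho$, and we want samples from $\Pois(\lambda)$. Without noise, we could keep each counted row with probability $\rho$. To undo the noise, we divide by its generating function. For $y\in\Z$, define
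\[
G_y(w)=v^y\big(1-\kappa(v-1)^2/v\big)^t,\qquad\text{where }v=1+\rho(w-1).
\]
Here $\kappa$ always corresponds to the noise parameter of the count to which $G$ is applied. The Taylor coefficients of $G_y$ at $0$ sum to $G_y(1)=1$, but some may be negative. Let $\Thin(y)$ output $r\ge0$ with probability proportional to the positive part of the coefficient of $w^r$. The following lemma is proved in Appendix~\ref{app:thin}.

\begin{lemma}
\label{lem:thin}
Let $\rho\le a/C$, and let $Y$ be a $(\lambda/\rho,a)$-count.
\begin{enumerate}[label=\Roman*.]
\item For $|w|\le2A$, the variable $G_Y(w)$ has mean $e^{\lambda(w-1)}$ and variance at most $Ce^{C\lambda}(\lambda\rho+\rho^2/a^2)$.
\item $\tv(\Thin(Y),\Pois(\lambda))\le Ce^{-a\lambda/(C\rho)}$.
\end{enumerate}
\end{lemma}

Part II handles the frequent labels one at a time. For the rare labels, it is enough to estimate their expected profile. Given a real sequence $\hat u$ that tends to $0$, let $\Round(\hat u)$ be the following random sequence. Its first entry is drawn from $\Pois(\max(\hat u_1,0))$. For $r\ge2$, its $r$th entry is the nonnegative integer nearest to $\hat u_r$.

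\begin{lemma}
\label{lem:light}
Let $\chi$ be the profile of independent counts with laws $\Pois(\lambda_j)$, where every $\lambda_j\le\theta\le1/(4A^2)$. Let $\mu=\sum_j\lambda_j$ and $u=\E\chi$. For every $\hat u$, there is a coupling with
\[
\E\|\Round(\hat u)-\chi\|_A\le2\|\hat u-u\|_A+5A^2\sqrt{\theta\mu}.
\]
\end{lemma}
\begin{proof}
For $r\ge2$, the rounded entry is within $2|\hat u_r-\chi_r|$ of $\chi_r$. Also, $\chi_r$ has variance at most $u_r\le\mu\theta^{r-1}$. These entries therefore contribute at most $2\sum_{r\ge2}A^r|\hat u_r-u_r|+4A^2\sqrt{\theta\mu}$.

The entry $\chi_1$ is a sum of independent indicators $I_j$ with means $q_j\le\lambda_j$. Couple $I_j$ with $X_j\sim\Pois(q_j)$ so that $I_j=1$ whenever $X_j\ge1$. Then $X_j-I_j$ has mean $0$ and second moment $q_j^2$. Hence $\sum_jX_j\sim\Pois(u_1)$ is at expected distance at most $\sqrt{\theta\mu}$ from $\chi_1$. Finally, $\Pois(u_1)$ and $\Pois(\max(\hat u_1,0))$ can be coupled at expected distance at most $|\hat u_1-u_1|$.
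\end{proof}

\subsection{The Universal Algorithms}
We may assume that $k\le\lceil n^2/\beta\rceil$. Otherwise, first apply a public random map to a domain of that size. With probability at least $1-\beta$, the map merges no two classes of a sample at rate $n$. In that case the profile is unchanged and $\phi_0$ only decreases, so a perturbation over the small domain is also one over $[k]$.

Let $K=4e^{3A}$, let $\cB$ be the set of powers of two in $[1,6K(n+4k)]$, and let $\ell=|\cB|\le C\ln n$. For each $B\in\cB$, draw a public uniformly random hash function $h_B\colon[k]\to[B]$. Set
\[
a=\frac\eps2,\qquad a'=\frac a\ell,\qquad\rho=\frac{\theta a}{C_1\ln n}.
\]
Here $C_1$ is a large constant, chosen so that in particular $\rho/a'\le\theta$. The small constant $\theta$ is chosen last, and $C$ never depends on it.

A \emph{noisy histogram} with parameter $a$ adds $t$ independent $\DLap(a)$ variables to each count. Algorithm~\ref{alg:universal} uses one noisy histogram to split the labels into a heavy set $H$ and a light set $L$, and a second to simulate the heavy counts. With $\lambda_j=np_j$, it then estimates
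\[
\Phi(w)=\sum_{j\in L}\big(e^{\lambda_j(w-1)}-1\big).
\]
For $r\ge1$, the coefficient $u_r$ of $w^r$ in $\Phi$ is the expected number of light classes of size $r$.

The estimate uses hashed histograms, and this is the only place where the models differ. A pan-private algorithm knows $H$ before it reads the last batch, so it can drop the heavy rows. A one-round shuffle protocol cannot. It must use enough buckets to avoid the heavy labels, and it pays for the noise in those buckets.

For $\star=\pan$, let $B_0=1$ and $F_B=[B]$. For $\star=\shuf$, let $B_0$ be the least element of $\cB$ that is at least $2|H|$, and let $F_B=[B]\setminus h_B(H)$. In both cases, $|F_B|\ge B/2$ for $B\ge B_0$. Given the noisy hashed histogram $Y^{(B)}$, define
\[
\hat\Phi_B(w)=B\log\operatorname{clip}\Big(\frac1{|F_B|}\sum_{i\in F_B}G_{Y^{(B)}_i}(w)\Big),
\]
where $\operatorname{clip}$ projects onto the disc $\{z:|z-1|\le1/2\}$ and $\log$ is the principal branch.

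\begin{algorithm}[t]
\caption{$\cU_\star$, a private generator of perturbed profiles}
\label{alg:universal}
\DontPrintSemicolon
\KwIn{Three independent batches of $\Pois(n/\rho)$ samples}
$Y'\gets$ noisy histogram of batch 1 with parameter $a$\;
$H\gets\{j:Y'_j\ge\theta/(2\rho)\}$ and $L\gets[k]\setminus H$\;
$Y\gets$ noisy histogram of batch 2 with parameter $a$\;
\lIf{$\star=\pan$}{drop the rows of batch 3 with labels in $H$}
\lFor{$B\in\cB$}{$Y^{(B)}\gets$ noisy histogram of $h_B(\text{batch 3})$ with parameter $a'$}
\eIf{$\star=\shuf$ and $|L|\le|H|$}{
  $\hat\Phi\gets\sum_{j\in L}(G_{Y_j}-1)$\;
}{
  $\tilde\mu\gets\frac{\rho B_0}{|F_{B_0}|}\sum_{i\in F_{B_0}}Y^{(B_0)}_i$\;
  $B\gets$ least element of $\cB$ that is at least $\max(B_0,2K(\tilde\mu+B_0))$, or $B_0$ if none is\;
  $\hat\Phi\gets\hat\Phi_B$\;
}
$\hat u_r\gets\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{|w|=2A}\hat\Phi(w)w^{-r-1}\,dw$ for $r\ge1$\;
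\Return{$\Round(\hat u)$ plus the profile of the counts $(\Thin(Y_j))_{j\in H}$}
\end{algorithm}

Write $\mu=\sum_{j\in L}\lambda_j$. The following lemma is proved in Appendix~\ref{app:hash}.

\begin{lemma}
\label{lem:hash}
Condition on a set $H$ such that $\lambda_j\le\theta$ for all $j\in L$. If $B\ge\max(B_0,K\mu)$ and $|w|=2A$, then $\E|\hat\Phi_B(w)-\Phi(w)|\le C\sqrt{\theta\mu+\theta^2B}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use $N=3\lceil n/(\rho\beta)\rceil=O(n\log(n)/\eps)$ samples. The pan-private algorithm cuts the stream into three equal segments. Each row joins the batch of its segment independently with probability $3n/(\rho N)\le\beta$. In the shuffle protocol, each user joins at most one batch, choosing each with probability $n/(\rho N)$. Since $\tv(\Bin(M,q),\Pois(Mq))\le q$~\cite{BH84}, the batches are $3\beta$-close to those that Algorithm~\ref{alg:universal} expects.

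\underline{Privacy (I)}: Fix the hash functions and the assignment of rows to batches. Changing one row moves the counts of its batch by at most $2$ in $\ell_1$ norm for the first two batches, and by at most $2\ell$ for the third. Shifting one layer of discrete Laplace noise to cancel this change alters probabilities by a factor of at most $e^\eps$.

The pan-private algorithm adds one layer of noise to a batch's counters when its segment starts, and another when the segment ends. Suppose row $i$ changes and the state is exposed at time $\tau$. If $\tau\ge i$, shift the first layer. All states from time $i$ onward are then unchanged. If $\tau<i$, shift the second layer. The state at time $\tau$ and all states from the end of the segment onward are then unchanged. This proves $\eps$-pan-privacy.

In the shuffle protocol, no histogram depends on $H$, so each counter is a sum of the users' contributions. Following~\cite{BBGN19}, every user adds to each counter the difference of two independent negative binomial variables with generating function $\big(\frac{1-e^{-a}}{1-e^{-a}v}\big)^{t/N}$, using $a'$ for the third batch. The total noise is a sum of $t$ discrete Laplace variables. The noise from any $\gamma N$ or more users is one such variable plus independent noise, so these users' vector of sums is $\eps$-differentially private.

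We compute each sum with Theorem~\ref{thm:ikos}, tagging each share with its counter. We take $q$ large enough that some sum wraps around with probability at most $\beta$. For large enough $\sigma$, the honest users' messages are $\delta/(1+e^\eps)$-close to a post-processing of their sums. They are therefore $(\eps,\delta)$-differentially private.

\underline{Accuracy (II)}: We have $a\theta/\rho=C_1\ln n$. For large $C_1$, inequality~\eqref{eq:tail} and a union bound show that with probability at least $1-\beta$,
\[
\lambda_j\ge\theta/4\text{ for all }j\in H\qquad\text{and}\qquad\lambda_j\le\theta\text{ for all }j\in L.
\]
Condition on such an $H$. The heavy and light parts of the output are independent, as are those of $\phi\sim\Prof(p,n)$. We may therefore couple them separately. By Part II of Lemma~\ref{lem:thin} and a union bound, the heavy parts can be made equal with probability at least $1-\beta$.

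For the light part, let $M=\mu$ if $\star=\pan$, and let $M=\mu+\theta\min(|H|,|L|)$ if $\star=\shuf$. We have
\[
\E\phi_0\ge|L|/e,\qquad\E\phi_1\ge\mu/e,\qquad\E D\ge\mu/e+\theta|H|/8,\qquad\mu\le|L|.
\]
Hence $\bar m_\star\ge M/8$. By Cauchy's formula for $u_r$, the error $|\hat u_r-u_r|$ is at most $(2A)^{-r}$ times the average of $|\hat\Phi-\Phi|$ on the circle $|w|=2A$. So $\|\hat u-u\|_A$ is at most this average. We bound it in two cases.

\underline{Case 1}: $\star=\shuf$ and $|L|\le|H|$. By Part I of Lemma~\ref{lem:thin}, $\hat\Phi(w)$ is unbiased and has variance at most $C(\theta\mu+\theta^2|L|)=C\theta M$.

\underline{Case 2}: The algorithm uses a hashed histogram. Condition on the hash values of $H$. Then $\tilde\mu$ has mean $\mu$. Its variance comes from hashing, sampling, and noise, and is at most
\[
4\Big(\sum_{j\in L}\lambda_j^2+\rho\mu+2tB_0(\rho/a')^2\Big)\le C\theta(\mu+B_0).
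\]
So $|\tilde\mu-\mu|\le(\mu+B_0)/2$ except with probability $C\theta\le\beta$. When this holds, $B$ is one of the at most three powers of two in $[K(\mu+B_0),6K(\mu+B_0)]$. We bound the error of the selected estimate by the sum of the errors of these candidates. By Lemma~\ref{lem:hash} and the inequality $\theta B_0\le4M+1$, each has expected error at most $C\sqrt{\theta(M+1)}$.

In both cases, apply Lemma~\ref{lem:light} conditionally on $\hat u$. Let $\psi$ equal $\phi$ on the failure events above, and let it equal the output otherwise. Then
\[
\E\|\psi-\phi\|_A\le C\sqrt{\theta(M+1)}\le C\sqrt{\theta(\bar m_\star+1)}.
\]
For small enough $\theta$, Lemma~\ref{lem:criterion} applies. The total failure probability is at most an absolute constant times $\beta$, and rescaling $\beta$ completes the proof.
\end{proof}

\section{Lower Bound: From Privacy to Tolerance}
\label{sec:lower}
We now show that no private algorithm extracts more from the profile than $\cU_\star$ does.

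\begin{theorem}
\label{thm:lower}
Fix $\eps>0$ and $\beta,\gamma\in(0,1)$. There is a constant $A$ such that the following holds for all $k$, $n$, and $\delta\le1/\sqrt n$. Let $\cM$ solve a label-invariant problem $\Pi$ with $n$ samples and error $\beta_0$, and let $\bar n=3\max(n,24/\beta)$.
\begin{enumerate}[label=\Roman*.]
\item If $\cM$ is $(\eps,\delta)$-pan-private, then $\Pi$ has an $(A,\pan)$-tolerant solution at rate $\bar n$ with error $\beta_0+\beta$.
\item If $\cM$ is $(\eps,\delta,\gamma)$-robustly shuffle private, then $\Pi$ has an $(A,\shuf)$-tolerant solution at rate $\bar n$ with error $\beta_0+\beta$.
\end{enumerate}
\end{theorem}

Throughout this section, $\cM$ is as in the theorem, $\star$ is its model, and $C$ depends only on $\eps$ and $\gamma$. By convexity of $\tv$, we may fix any public randomness when bounding distances.

For a profile $\xi$ with $|\xi|=n$, let $\run\xi$ be the output of $\cM$ on a uniformly random dataset with profile $\xi$. We also use this notation when $\xi$ is random. Our tolerant solution $\cT(\psi)$ builds a dataset with profile $\psi$, selects $n$ of its rows uniformly without replacement, and returns $\run\xi$ for the profile $\xi$ of those rows. If $|\psi|<n$, it returns an arbitrary output.

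Our goal is to show that inserting one class of size $r$ moves the output of $\cT$ by at most $C^r/\sqrt{m_\star}$. Group privacy alone gives no decay in $m_\star$. The decay comes from the next two lemmas.

\subsection{Merging Singletons}
To notice that a row repeats an earlier label, an online algorithm must react to the label of that row. By privacy, it must react to a comparable extent when the label is new. But its output cannot depend strongly on many independent labels.

\begin{lemma}
\label{lem:merge}
Let $|\xi|=n$ and $\xi_1\ge r$, and let $\xi'=\xi-re_1+e_r$. In both models,
\[
\tv(\run\xi,\run{\xi'})\le C^r/\sqrt{\min(\xi_0,\xi_1)}.
\]
\end{lemma}
\begin{proof}
Let $m=\min(\xi_0,\xi_1)$ for pan-privacy, and let $m=\lfloor(1-\gamma)\min(\xi_0,\xi_1)\rfloor$ for shuffle privacy. We may assume $m\ge r$, since otherwise the claimed bound exceeds $1$.

Draw $\vec x$ uniformly among datasets with profile $\xi$. Let $J$ be a uniformly random set of $m$ positions that hold singletons. In the shuffle case, the order of the rows is irrelevant. We then move the rows of $J$ to the end and, as in~\cite{BCJM21}, treat the multiset of messages sent so far as the state of an online algorithm. At least $\gamma n$ rows precede $J$. So in both models, the state $S_j$ just before a position $j\in J$ is an $(\eps,\delta)$-differentially private function of the earlier rows.

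Give each $j\in J$ a spare label, drawn without replacement from the labels absent from $\vec x$. Let $(a_j,b_j)$ be $x_j$ and its spare in random order. Set $\sigma_j=1$ if $x_j=a_j$, and $\sigma_j=-1$ otherwise. Let $\cF$ consist of $J$, the rows outside $J$, and the pairs $(a_j,b_j)$. Given $\cF$, the $\sigma_j$ are independent uniform signs.

Fix an output event $E$. Let $V_j(s,x)$ be the probability of $E$, given $\cF$, if the algorithm is placed in state $s$, reads $x$ at position $j$, and then reads the rest of $\vec x$. Put $\Delta_j(s)=V_j(s,a_j)-V_j(s,b_j)$.

We first bound these differences as one bounds the total influence of a monotone Boolean function. Let $\zeta_j=\sigma_j\operatorname{sign}\Delta_j(S_j)$, with $\operatorname{sign}0=1$. Given $\cF$, the sign $\sigma_j$ is independent of everything before position $j$. So the $\zeta_j$ are orthonormal with mean zero, and $\E[\zeta_j\mathbf 1_E\mid\cF]=\frac12\E[|\Delta_j(S_j)|\mid\cF]$. By Cauchy--Schwarz,
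\begin{equation}
\label{eq:influence}
\sum_{j\in J}\E\big[|\Delta_j(S_j)|\bigm|\cF\big]=\E\Big[(2\cdot\mathbf 1_E-1)\sum_{j\in J}\zeta_j\Bigm|\cF\Big]\le\sqrt m.
\end{equation}

Next choose a uniformly random subset $\{j_1<\cdots<j_r\}$ of $J$. Let $f_i$ be the unconditional probability of $E$ when positions $j_1,\ldots,j_i$ all receive the label $x_{j_1}$. Then $f_1=\P[\run\xi\in E]$ and $f_r=\P[\run{\xi'}\in E]$.

Fix $i<r$ and write $j=j_{i+1}$. Overwrite positions $j_1,\ldots,j_i$ of $\vec x$ with $a_j$, and let $\tilde S_j$ be the resulting state before position $j$. Placing $a_j$ at position $j$ gives the partition of positions into classes that defines $f_{i+1}$. Placing $b_j$ there gives the partition that defines $f_i$. Our construction is symmetric in the labels, so given either partition, the classes carry uniformly random distinct labels. Hence $f_{i+1}-f_i=\E\Delta_j(\tilde S_j)$. The states $\tilde S_j$ and $S_j$ come from streams that differ in fewer than $r$ rows, so Fact~\ref{fact:group} gives
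\[
|f_{i+1}-f_i|\le\E|\Delta_j(\tilde S_j)|\le e^{\eps r}\big(\E|\Delta_j(S_j)|+r\delta\big).
\]
Each element of $J$ is chosen with probability $r/m$. Summing over $i$ and using~\eqref{eq:influence}, we get $|f_r-f_1|\le e^{\eps r}(r/\sqrt m+r^2\delta)$. The lemma follows because $\delta\le1/\sqrt m$.
\end{proof}

\subsection{Relabeling under Robust Shuffle Privacy}
A pan-private algorithm can learn a set of labels and then check whether later rows belong to it. For a shuffle protocol, we may order the rows so that the ones to be checked come first.

\begin{lemma}
\label{lem:relabel}
Let $\star=\shuf$, let $s\ge1$, and let $R$ be a dataset with $n-s$ rows. Let $\cW$ and $\cV$ be disjoint nonempty sets of labels, where $|\cW|\le4n$ and no label of $\cV$ occurs in $R$. Let $\xi^\cW$ be the profile obtained by appending to $R$ a total of $s$ copies of one uniformly random label from $\cW$. Define $\xi^\cV$ likewise. Then
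\[
\tv(\run{\xi^\cW},\run{\xi^\cV})\le C^s\big(|\cW|^{-1/2}+|\cV|^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $m=\min(|\cW|,|\cV|)$. First suppose that at most $(1-\gamma)n$ rows of $R$ have labels in $\cW$. We claim that the distance is at most
\begin{equation}
\label{eq:group}
e^{\eps s}\big(m^{-1/2}+s\delta\big).
\end{equation}
By averaging over random subsets, we may assume that $\cW=\{w_1,\ldots,w_m\}$ and $\cV=\{v_1,\ldots,v_m\}$. We generate $\run\cdot$ by applying a uniformly random permutation $\pi$ to the labels. Condition on $\pi$ outside $\cW\cup\cV$ and on the unordered pairs $\{a_i,b_i\}=\{\pi(w_i),\pi(v_i)\}$. What remains of $\pi$ is a vector $\sigma$ of independent signs that orient the pairs.

Let $R'$ be the rows of $R$ with labels outside $\cW$. Let $\cL_x$ be the law of the messages from $\pi(R')$ together with $s$ copies of the label $x$. This law does not depend on $\sigma$, and it involves at least $\gamma n$ users. Given $\sigma$, the two experiments apply the same post-processing: they add the messages from the rest of $\pi(R)$ and run the analyzer. The laws to which they apply it differ by
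\[
\frac1m\sum_{i=1}^m\sigma_i(\cL_{a_i}-\cL_{b_i}).
\]
We bound this by a second moment calculation of the kind used in~\cite{DJW13,CU21}. By Fact~\ref{fact:group}, each $\cL_x$ is the sum of a measure with density in $[0,e^{\eps s}]$ with respect to $\cL_{a_1}$ and a measure of mass at most $se^{\eps s}\delta$. At each point, the signed average of the differences of densities has expected absolute value at most $e^{\eps s}/\sqrt m$. Integrating proves~\eqref{eq:group}.

In general, partition $\cW$ into groups as follows. Each label with more than $(1-\gamma)n/2$ rows forms its own group. The other labels are packed greedily into groups with at most $(1-\gamma)n$ rows, all but one of which have more than $(1-\gamma)n/2$ rows. This gives $g\le1+2/(1-\gamma)$ groups. The bound~\eqref{eq:group} holds for each group, trivially so if the group is a single label. Average over the groups $\cW'$ with weights $|\cW'|/|\cW|$. The lemma follows from $\sum_{\cW'}\sqrt{|\cW'|}\le\sqrt{g|\cW|}$ and $\delta\le2|\cW|^{-1/2}$.
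\end{proof}

\subsection{Inserting a Class}
Both lemmas keep the number of rows fixed. To change that number, we use the randomness of the subsample drawn by $\cT$. The next lemma does not involve privacy and is proved in Appendix~\ref{app:smooth}.

\begin{lemma}
\label{lem:smooth}
Consider a set of $N$ rows, where $2n\le N\le4n$. Let $Q_1,\ldots,Q_M$ be disjoint subsets of size $c$, where $M\ge100^c$, and let $P_i\subseteq Q_i$ have size $s\ge1$. Let $n/2\le\nu\le n-s$ and $\eta=10^c/\sqrt M$. Draw $I\in[M]$ uniformly, and then draw a uniformly random set $R$ of $\nu$ rows outside $Q_I$. Define
\[
W_0=|\{i:R\cap Q_i=\emptyset\}|\qquad\text{and}\qquad W_1=|\{i:(R\cup P_I)\cap Q_i=P_i\}|.
\]
Then $R$ and $R\cup P_I$ are $\eta$-close to uniformly random sets of $\nu$ and $\nu+s$ rows, respectively. Both $\E W_0^{-1/2}$ and $\E W_1^{-1/2}$ are at most $\eta$. Given $R$, the index $I$ is uniform among those counted by $W_0$.
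\end{lemma}

\begin{lemma}
\label{lem:insert}
If $2n\le|\phi|\le4n$ and $m=m_\star(\phi)\ge1$, then $\tv(\cT(\phi+e_r),\cT(\phi))\le C^r/\sqrt m$.
\end{lemma}
\begin{proof}
We may assume $m\ge1000^r$. Since $m\le4n$, this implies $r\le n/2$. Fix a dataset with profile $\phi$, and let $U_\nu$ be the profile of $\nu$ uniformly chosen rows. Then $\cT(\phi)=\run{U_n}$. Given that $\cT(\phi+e_r)$ selects $s$ rows of the new class, its output is $\run{U_n}$ if $s=0$ and $\run{U_{n-s}+e_s}$ otherwise. So it suffices to show, for $1\le s\le r$, that
\begin{equation}
\label{eq:goal}
\tv(\run{U_{n-s}+e_s},\run{U_n})\le C^s/\sqrt m.
\end{equation}

\underline{Case 1}: $\phi_c\ge m/(2s)$ for some $1\le c\le s$. For pan-privacy, this always holds with $c=1$. Apply Lemma~\ref{lem:smooth} with the classes of size $c$ as the sets $Q_i$ and one row of each as $P_i$. Here $\eta\le10^s\sqrt{2s/m}$. Adding $P_I$ to $R$ creates a singleton, so $U_\nu+e_1$ is $2\eta$-close to $U_{\nu+1}$. Using this for $\nu=n-s,\ldots,n-1$, we find that $\xi=U_{n-s}+se_1$ is $2s\eta$-close to $U_n$.

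We have $\xi_0\ge\phi_0-s\ge m/2$ and $\xi_1\ge1$. Also, $\xi$ is $(2s+1)\eta$-close to the profile of $R\cup P_I$ for $\nu=n-1$, which has at least $W_1$ singletons. Therefore $\E\xi_1^{-1/2}\le(2s+2)\eta$. Merging $s$ singletons turns $\xi$ into $U_{n-s}+e_s$. By Lemma~\ref{lem:merge}, the left side of~\eqref{eq:goal} is at most
\[
2s\eta+C^s\big(\sqrt{2/m}+(2s+2)\eta\big),
\]
which has the required form.

\underline{Case 2}: Otherwise, $\star=\shuf$ and at least $m/2$ classes have more than $s$ rows. Apply Lemma~\ref{lem:smooth} with $\nu=n-s$, taking $P_i=Q_i$ to be $s$ rows from each such class. Here $\eta\le10^s\sqrt{2/m}$. Given $R$, apply Lemma~\ref{lem:relabel}. Take $\cW$ to be the labels of the $W_0$ sets $Q_i$ that miss $R$, and $\cV$ to be the $\phi_0$ labels absent from the whole dataset. Averaged over $R$, the profile $\xi^\cW$ is that of $R\cup P_I$, so it is $\eta$-close to $U_n$. Similarly, $\xi^\cV$ is $\eta$-close to $U_{n-s}+e_s$. The left side of~\eqref{eq:goal} is therefore at most $2\eta+C^s(\eta+m^{-1/2})$.
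\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n_0=\bar n/3$ and $\phi\sim\Prof(p,\bar n)$. By Chebyshev's inequality, $2.5n_0\le|\phi|\le3.5n_0$ except with probability $12/n_0\le\beta/2$. Condition on such a value of $|\phi|$. The profile that $\cT(\phi)$ selects is then that of $n$ i.i.d.\ samples from $p$. So $\cT(\phi)$ has the law of $\cM$ run on $n$ samples from a uniformly random relabeling of $p$. By label-invariance, its error is at most $\beta_0$.

Now fix $\phi$ and an $(A,\star)$-perturbation $\psi$, and let $m=m_\star(\phi)$. If $n<24/\beta$, then $m\le84/\beta$, and taking $A>\sqrt{84/\beta}$ forces $\psi=\phi$. The same conclusion holds if $m=0$.

Otherwise $n_0=n$. Move from $\phi$ to $\psi$ by deleting or inserting $|\psi_r-\phi_r|$ classes of each size $r$, one at a time. Since $r\le A^{r-1}$, at most $\sqrt m/A$ rows are involved in total. For $A\ge4$, every intermediate profile $\chi$ therefore satisfies $2n\le|\chi|\le4n$ and $m_\star(\chi)\ge m/2$. For $A\ge3C/\beta$, Lemma~\ref{lem:insert} gives
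\[
\tv(\cT(\psi),\cT(\phi))\le\sqrt{\frac2m}\sum_{r\ge1}C^r|\psi_r-\phi_r|\le\frac{\sqrt2\,C}A\le\frac\beta2.\qedhere
\]
\end{proof}

\section{Consequences}
\label{sec:cons}
We now use the characterization to compare the models with each other and with non-private algorithms.

\subsection{Converting Between the Models}
\begin{corollary}
\label{cor:convert}
Fix $\eps>0$ and $\beta,\gamma,\gamma'\in(0,1)$, and let $\eps'\in(0,1]$ and $\delta'\in(0,1)$ be arbitrary. Suppose $\cM$ solves a label-invariant problem with $n\ge2$ samples and error $\beta_0$, and let $\delta\le1/\sqrt n$. Each algorithm below solves the problem with $O(n\log(n)/\eps')$ samples and error $\beta_0+5\beta$.
\begin{enumerate}[label=\Roman*.]
\item If $\cM$ is $(\eps,\delta,\gamma)$-robustly shuffle private, there are an $\eps'$-pan-private algorithm and an $(\eps',\delta',\gamma')$-robustly shuffle private protocol.
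\item If $\cM$ is $(\eps,\delta)$-pan-private, there is an $\eps'$-pan-private algorithm.
\item If $\cM$ is $(\eps,\delta)$-pan-private, and $\bar m_\shuf=O(\bar m_\pan+1)$ at rate $\bar n$ uniformly over the distributions in the promise, there is an $(\eps',\delta',\gamma')$-robustly shuffle private protocol.
\end{enumerate}
\end{corollary}
\begin{proof}
For Parts I and II, apply Theorem~\ref{thm:lower} and then Theorem~\ref{thm:upper}, recalling that $\shuf$-tolerance implies $\pan$-tolerance.

For Part III, Theorem~\ref{thm:lower} gives an $(A,\pan)$-tolerant solution. Run $\cU_\shuf$ at rate $\bar n$ with a constant $A'\ge A$. Let $\psi$ be its output when the coupling with $\phi$ succeeds, and let $\psi=\phi$ otherwise. Then
\[
\E\|\psi-\phi\|_A\le\frac A{A'}\,\E\sqrt{m_\shuf(\phi)}\le\frac A{A'}\sqrt{\bar m_\shuf}.
\]
For large enough $A'$, Lemma~\ref{lem:criterion} shows that $\psi$ is an $(A,\pan)$-perturbation with probability at least $1-3\beta$.
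\end{proof}

The condition in Part III holds whenever $\E\phi_1=\Omega(\E D)$. For example, it holds if a constant fraction of the mass lies on labels of probability $O(1/n)$.

\subsection{The Worst-Case Price of Privacy}
\begin{theorem}
\label{thm:price}
Fix $\beta,\gamma\in(0,1)$. For all $k$, $n\ge2$, $\eps\in(0,1]$, and $\delta\in(0,1)$, there are
\begin{enumerate}[label=\Roman*.]
\item an $\eps$-pan-private algorithm with $O(n^{4/3}\log(n)/\eps)$ samples, and
\item an $(\eps,\delta,\gamma)$-robustly shuffle private protocol with $O(n^{3/2}\log(n)/\eps)$ samples
\end{enumerate}
whose outputs are, for every $p$, $\beta$-close to the profile of $n$ i.i.d.\ samples from $p$. If a label-invariant problem can be solved non-privately with $n$ samples and error $\beta_0$, then these sample sizes suffice to solve it privately with error $\beta_0+\beta$.
\end{theorem}
\begin{proof}
The last sentence follows by running the non-private algorithm on a uniformly random dataset with the output profile.

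Let $C_2$ be a large constant and $\nu=C_2n$. Let $T=C_2\nu^{1/3}$ for pan-privacy and $T=C_2\nu^{1/2}$ for shuffle privacy. For a profile $\chi$, let $\chi^\downarrow$ be the profile that remains after each row is kept independently with probability $1/T$. We run $\cU_\star$ at rate $T\nu$, with $A=2$ and failure probability $\beta/2$, to obtain $\psi$. We then output the profile of $n$ random rows of $\psi^\downarrow$.

If $\phi\sim\Prof(p,T\nu)$, then $\phi^\downarrow\sim\Prof(p,\nu)$. Except with probability $O(1/C_2)$, we have $|\phi^\downarrow|\ge n$ and $|\phi|\le2T\nu$. So fix $\phi$ with $|\phi|\le2T\nu$ and a perturbation $\psi$. Let $m=m_\star(\phi)$, and let $\chi$ be the coordinatewise minimum of $\phi$ and $\psi$. It suffices to show that $\tv(\psi^\downarrow,\chi^\downarrow)$ and $\tv(\phi^\downarrow,\chi^\downarrow)$ tend to $0$ uniformly as $C_2$ grows. The two arguments are identical, and we give the first.

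The classes of $\psi-\chi$ contain at most $\sqrt m$ rows and at most $\sqrt m$ pairs of rows with equal labels. The probability that one of these pairs is kept is at most $\sqrt m/T^2\le\sqrt{2\nu}/T^{3/2}=O(C_2^{-3/2})$. Apart from this event, $\psi^\downarrow=\chi^\downarrow+Xe_1$, where $X$ is the number of kept rows of $\psi-\chi$. It is independent of $\chi^\downarrow$, and $\E X\le\sqrt m/T$. Let $m_0=T$ for pan-privacy and $m_0=8\nu$ for shuffle privacy.

\underline{Case 1}: $m\le m_0$. Then $\P[X>0]\le\sqrt{m_0}/T=O(C_2^{-1/2})$.

\underline{Case 2}: $m>m_0$. We claim that $\chi$ has at least $m/2$ classes of size at most $T$. For pan-privacy, this holds because $\chi_1\ge m-\sqrt m/2$. For shuffle privacy, $\chi$ has at least $3m/4$ classes, and at most $2\nu\le m/4$ of them have size above $T$.

Each of these small classes keeps no row with probability at least $1/4$, and exactly one row with probability at least $1/(4T)$. Its new size is thus a mixture in which $\Ber(1/T)$ has weight $1/4$. Except with probability $O(1/m)$, some $M\ge m/16$ classes use this component. Condition on which classes do, and on the outcomes of all other classes. Then $\chi^\downarrow$ is a fixed profile plus $\Bin(M,1/T)$ singletons. Shifting this binomial by one moves it by its largest point mass, which is $O(\sqrt{T/m})$. Adding $Xe_1$ therefore moves the law of $\chi^\downarrow$ by
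\[
O\Big(\frac1m+\frac{\sqrt m}T\sqrt{\frac Tm}\Big)=O(C_2^{-1/2}).\qedhere
\]
\end{proof}

\subsection{R\'enyi Entropy and Uniformity Testing}
For the rest of this section, $\eps>0$ and $\gamma\in(0,1)$ are constants and the error is $1/3$. Lower bounds hold whenever $\delta$ is at most the inverse square root of the sample size. Upper bounds hold with $\delta=0$ for pan-privacy and with any $\delta>0$ for shuffle privacy.

The R\'enyi entropy of order $d$ is $\frac1{1-d}\ln\sum_jp_j^d$. Write $(r)_d=r(r-1)\cdots(r-d+1)$. Acharya, Orlitsky, Suresh, and Tyagi~\cite{AOST17} showed the following for every fixed integer $d\ge2$ and $\eta>0$. If $\phi\sim\Prof(p,\nu)$ and $\nu$ is at least a large constant times $k^{1-1/d}$, then with probability at least $0.99$, the statistic $\sum_r(r)_d\phi_r$ is within a factor $1\pm\eta$ of $\nu^d\sum_jp_j^d$.

\begin{theorem}
\label{thm:renyi}
Fix an integer $d\ge2$. In both models, estimating R\'enyi entropy of order $d$ to within a sufficiently small additive constant requires $\Omega(k^{1-1/(2d-1)})$ samples, and $O(k^{1-1/(2d-1)}\log k)$ samples suffice.
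\end{theorem}
\begin{proof}
\underline{Upper bound}: A $(2,\shuf)$-perturbation changes $\sum_r(r)_d\phi_r$ by at most $d!\sqrt{|\phi|}$, which is $O(\sqrt\nu)$ with probability $0.99$. The target $\nu^d\sum_jp_j^d$ is at least $\nu^dk^{1-d}$. So the estimator is tolerant once $\nu$ is a large constant times $k^{1-1/(2d-1)}$. Apply Theorem~\ref{thm:upper}.

\underline{Lower bound}: By ignoring fewer than $d$ labels, assume that $d$ divides $k$. Let
\[
p_j=\frac{1+\cos(2\pi j/d)}k\qquad\text{and}\qquad q_j=\frac{1+\cos((2j+1)\pi/d)}k.
\]
The function $(1+\cos x)^s$ is a trigonometric polynomial with top term $2^{1-s}\cos(sx)$. Hence $p$ and $q$ are distributions whose $s$th power sums agree for $s<d$. Their $d$th power sums are $\Theta(k^{1-d})$ and differ by $2^{2-d}k^{1-d}$. So their entropies differ by a constant, and $\Pi(p)$ and $\Pi(q)$ are disjoint.

A private estimator with $n$ samples in either model gives an $(A,\pan)$-tolerant solution $\cT$ with error $0.4$ at some rate $\nu=O(n)$. Suppose that $\nu\le ck^{1-1/(2d-1)}$ for a small constant $c$. The expected profile under $p$ consists of the coefficients of $\sum_{s\ge1}\nu^s(\sum_jp_j^s)(w-1)^s/s!$, and likewise under $q$. The two expected profiles therefore differ in the norm $\|\cdot\|_A$ by at most
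\[
\sum_{s\ge d}\frac k{s!}\Big(\frac{2(A+1)\nu}k\Big)^s=O(\nu^dk^{1-d})=O(c\sqrt\nu).
\]
Let $u$ be the expected profile under $q$. By Lemma~\ref{lem:light} with $\theta=2\nu/k$, we can couple both $\phi\sim\Prof(p,\nu)$ and $\psi\sim\Prof(q,\nu)$ with $\Round(u)$. This gives $\E\|\psi-\phi\|_A=O((c+\sqrt\theta)\sqrt\nu)$. Since $\bar m_\pan\ge\nu/e$, Lemma~\ref{lem:criterion} shows that $\psi$ is a perturbation of $\phi$ with probability at least $0.85$. Then $\cT(\psi)$ lies in $\Pi(p)$ with probability at least $0.45$ and in $\Pi(q)$ with probability at least $0.6$, a contradiction.
\end{proof}

For $d=2$, the non-private complexity is $\Theta(\sqrt k)$ and the private complexity is $\Omega(k^{2/3})$. So the exponent $4/3$ in Theorem~\ref{thm:price} is tight. In this case $q$ is uniform and $\tv(p,q)=1/2$. The proof thus also gives an $\Omega(k^{2/3})$ bound for uniformity testing under approximate privacy in both models.

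\subsection{Separating the Models}
\label{sec:sep}
Let $k$ be even and $0<\alpha\le1/k$. For a set $S$ of $k/2$ labels, let $p_{S,\alpha}$ spread mass $1-\alpha$ uniformly on $S$ and mass $\alpha$ uniformly outside $S$. The \emph{stray mass} problem is to decide whether the samples come from $p_{S,0}$ or from $p_{S,\alpha}$, where $S$ is unknown. It is label-invariant.

\begin{theorem}
\label{thm:sep}
The stray mass problem has sample complexity $O(k\log k+1/\alpha)$ under pan-privacy and $\Theta(\sqrt k/\alpha)$ under robust shuffle privacy.
\end{theorem}
\begin{proof}
\underline{Upper bounds}: We implement batches and noisy counters as in Theorem~\ref{thm:upper}. A noisy histogram of $O(k\log k)$ samples identifies $S$ with probability $0.99$. A pan-private algorithm then uses one noisy counter for the rows outside $S$ among $O(1/\alpha)$ further samples. A shuffle protocol instead computes a noisy histogram of a second batch and adds the entries outside $S$. This sum has noise of standard deviation $O(\sqrt k)$, so $O(\sqrt k/\alpha)$ samples suffice.

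\underline{Lower bound}: A protocol with $n$ samples gives an $(A,\shuf)$-tolerant solution $\cT$ with error $0.4$ at some rate $\nu=O(n)$. Suppose that $\nu\le c\sqrt k/\alpha$, where $c$ is a small constant and $k$ is large. Draw a sample at rate $\nu$ from $p_{S,\alpha}$. Let $\phi$ be its profile, and let $\psi$ be the profile of its rows with labels in $S$.

Each label outside $S$ has expected count $\lambda=2\nu\alpha/k\le1/A$. Hence
\[
\E\|\psi-\phi\|_A\le\frac k2\big(e^{A\lambda}-1\big)\le2A\nu\alpha\le2Ac\sqrt{\min(\nu,k)},
\]
where the last step uses $\alpha\le1/k$ when $\nu<k$. The labels outside $S$ give $\E\phi_0=\Omega(k)$, and those inside give $\E D=\Omega(\min(\nu,k))$. By Lemma~\ref{lem:criterion}, $\psi$ is an $(A,\shuf)$-perturbation of $\phi$ with probability at least $0.85$. So $\cT(\psi)$ reports stray mass with probability at least $0.45$.

However, $\psi\sim\Prof(p_{S,0},(1-\alpha)\nu)$. This law is within $\tv(\Pois((1-\alpha)\nu),\Pois(\nu))=O(\alpha\sqrt\nu)=o(1)$ of $\Prof(p_{S,0},\nu)$. So $\cT(\psi)$ reports stray mass with probability at most $0.4+o(1)$, a contradiction.
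\end{proof}

Take $\alpha=1/(k\ln k)$. Then $n=\Theta(k\log k)$ samples suffice under pan-privacy, and hence without privacy, while robust shuffle privacy requires $\Omega(n^{3/2}/\sqrt{\log n})$. So the exponent $3/2$ in Theorem~\ref{thm:price} is tight, even when the algorithm being converted is already pan-private.

\section{Conclusion and Further Questions}
\label{sec:conc}
For label-invariant problems, each model sees the profile of the sample up to a small number of edits among the rare elements. The two budgets agree when singletons make up a constant fraction of the distinct elements, as they do in the hard instances for uniformity testing. They differ when most elements repeat. Several questions remain.
\begin{enumerate}
\item \emph{Is the logarithmic factor necessary?} It appears only in Theorem~\ref{thm:upper}. Because of it, our results do not distinguish sample complexities such as $k/\log k$ and $k$, as one would like for Shannon entropy.
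\item \emph{What is the characterization for small $\eps$?} Our algorithms pay a factor of $1/\eps$, while our lower bound treats $\eps$ as a constant. The $\eps^{-2/3}$ dependence for uniformity testing~\cite{AJM20} shows that some problems pay less.
\item \emph{Which other symmetries admit such a characterization?} Closeness testing relabels two distributions together, and independence testing relabels two coordinates separately. Neither problem is covered here.
\end{enumerate}

\appendix
\section{Appendix}

\subsection{Removing Noise from a Count}
\label{app:thin}
\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Write $Y=X+Z$, where $X\sim\Pois(\lambda/\rho)$ and $Z$ is the noise.

\underline{Moments (I)}: Let $z=w-1$, so that $|z|\le3A$. Since $\rho\le a/C$, both $|v|$ and $|v|^2$ lie in $(e^{-a},e^a)$. By~\eqref{eq:pgf}, we have $G_Y(w)=v^Y/\E v^Z$. Its mean is $\E v^X=e^{\lambda z}$.

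Next, $\E|v|^{2X}=|e^{\lambda z}|^2e^{\lambda\rho|z|^2}$. Equation~\eqref{eq:pgf} also gives $\E|v|^{2Z}/|\E v^Z|^2\le1+C\rho^2/a^2$. The variance is therefore at most $e^{6A\lambda}(e^x-1)$ with $x=C(\lambda\rho+\rho^2/a^2)$. The claim follows from $e^x-1\le xe^x$.

\underline{Sampling (II)}: Let $c=1/(8\sqrt t)$. We may assume that $\rho\le ca/20$. Write $\|\cdot\|_1$ for the sum of the absolute values of the Taylor coefficients. This norm is submultiplicative, with $\|v\|_1=1$ and $\|v^{-1}\|_1=1/(1-2\rho)\le e^{4\rho}$. Hence $\|G_Y\|_1\le2e^{4\rho|Z|}$, and $\E\|G_Y\|_1^2\le C$. We may thus take expectations coefficient by coefficient in Part I. The expected coefficients of $G_Y$ are the probabilities of $\Pois(\lambda)$.

Let $\omega(y)$ be the total absolute mass of the negative coefficients of $G_y$. The law of $\Thin(y)$ is at $\ell_1$ distance $2\omega(y)$ from the coefficient sequence. Therefore $\tv(\Thin(Y),\Pois(\lambda))\le\E\omega(Y)$.

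We bound $\omega(y)$ for $y\ge4t/(ca)$. Expand
\[
G_y(w)=\sum_{i=0}^t\binom ti(-\kappa\rho^2)^i(w-1)^{2i}v^{y-i}.
\]
The coefficient of $w^r$ in $v^y$ is $b(r;y)=\P[\Bin(y,\rho)=r]$. For $r\le cay$, $i\le t$, and $1\le r'\le r$, we have
\[
b(r;y-i)\le2^i\,b(r;y)\qquad\text{and}\qquad\frac{b(r'-1;y-i)}{b(r';y-i)}=\frac{r'(1-\rho)}{(y-i-r'+1)\rho}\le\frac{2ca}\rho.
\]
Since $2ca/\rho\ge1$, the coefficient of $w^r$ in $(\kappa\rho^2)^i(w-1)^{2i}v^{y-i}$ has absolute value at most
\[
(\rho/a)^{2i}\cdot4^i\cdot(2ca/\rho)^{2i}\cdot2^i\,b(r;y)=(2t)^{-i}\,b(r;y).
\]
The terms with $i\ge1$ together contribute at most $((1+\frac1{2t})^t-1)\,b(r;y)\le b(r;y)$. So every coefficient with $r\le cay$ is nonnegative. Bounding the remaining coefficients by their absolute values, and using $2t\le cay/2$, gives
\[
\omega(y)\le(1+4\rho^2/a^2)^t\,\P[\Bin(y,\rho)\ge cay/2]\le2\Big(\frac{2e\rho}{ca}\Big)^{cay/2}\le2e^{-cay/2}.
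\]

Let $y_0=\lambda/(2\rho)$. If $y_0<4t/(ca)$, the claimed bound is trivial for large $C$. Otherwise, Cauchy--Schwarz and~\eqref{eq:tail} give
\[
\E\omega(Y)\le2e^{-cay_0/2}+\sqrt{\E\|G_Y\|_1^2\cdot\P[Y<y_0]}\le Ce^{-a\lambda/(C\rho)}.\qedhere
\]
\end{proof}

\subsection{Inverting the Hash}
\label{app:hash}
\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Condition on the hash values of $H$, which fixes $F_B$. Let $z=w-1$. Let $\Lambda_i$ be the sum of $\lambda_j$ over the light labels hashed to bucket $i$. Given $h_B$, the variables $Y^{(B)}_i$ for $i\in F_B$ are independent $(\Lambda_i/\rho,a')$-counts. Let $\Sigma=\sum_{i\in F_B}G_{Y^{(B)}_i}(w)$. By Lemma~\ref{lem:thin}, the mean of $\Sigma/|F_B|$ is
\[
g=\E e^{z\Lambda_i}=\prod_{j\in L}(1+y_j),\qquad\text{where }y_j=\frac{e^{z\lambda_j}-1}B.
\]

\underline{Bias}: We have $|y_j|\le e^{3A}\lambda_j/B$. Since $B\ge K\mu$, it follows that $\sum_j|y_j|\le1/4$. Thus $|g-1|\le1/2$ and $\log g=\sum_j\log(1+y_j)$. Since $\Phi(w)=B\sum_jy_j$,
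\[
|B\log g-\Phi(w)|\le B\sum_j|y_j|^2\le C\theta\mu/B\le C\theta.
\]

\underline{Variance}: For $x\ge0$, the independence of the hash values and the bounds $\lambda_j\le1$ and $\mu\le B$ give
\[
\E e^{x\Lambda_i}\le\exp(e^x)\qquad\text{and}\qquad\E[\Lambda_ie^{x\Lambda_i}]\le\frac\mu B\,e^x\exp(e^x).
\]
By Lemma~\ref{lem:thin}, the expected conditional variance of $\Sigma$ given $h_B$ is therefore at most $C(\rho\mu+B(\rho/a')^2)\le C(\theta\mu+\theta^2B)$.

The conditional mean is $\sum_{i\in F_B}e^{z\Lambda_i}$. Removing label $j$ changes it by at most $C\lambda_je^{3A\Lambda}$, where $\Lambda$ is the sum of the other light rates in the bucket of $j$. By the Efron--Stein inequality, the variance of the conditional mean is at most $C\sum_{j\in L}\lambda_j^2\le C\theta\mu$. So $\Sigma$ has variance at most $C(\theta\mu+\theta^2B)$.

The map $\log\circ\operatorname{clip}$ is $2$-Lipschitz and sends $g$ to $\log g$. Since $B/|F_B|\le2$, we conclude that
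\[
\E|\hat\Phi_B(w)-\Phi(w)|\le4\,\E|\Sigma-\E\Sigma|+C\theta\le C\sqrt{\theta\mu+\theta^2B}.\qedhere
\]
\end{proof}

\subsection{Smoothness of Subsampling}
\label{app:smooth}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The pair $(I,R)$ is uniform among the pairs with $|R|=\nu$ and $R\cap Q_I=\emptyset$. This proves the last claim.

We treat the other claims together. For $R$, let $\nu'=\nu$ and $E_i=\emptyset$. For $R\cup P_I$, let $\nu'=\nu+s$ and $E_i=P_i$. Write $j=|E_i|$. Let $U$ be a uniformly random set of $\nu'$ rows, and let $W$ count the indices $i$ with $U\cap Q_i=E_i$. The random set in question has density $W/\E W$ with respect to the law of $U$.

The probabilities that one fixed index and two fixed indices are counted are
\[
q_1=\frac{(\nu')_j(N-\nu')_{c-j}}{(N)_c}\qquad\text{and}\qquad q_2=\frac{(\nu')_{2j}(N-\nu')_{2c-2j}}{(N)_{2c}},
\]
where $(x)_j$ is the falling factorial. We have $N/8\le\nu'\le N/2$ and $N\ge M\ge100c^2$. Hence $q_1\ge10^{-c}$, and
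\[
\frac{q_2}{q_1^2}\le\frac{(N)_c}{(N-c)_c}\le\Big(1+\frac c{N-2c}\Big)^c\le1+\frac{4c^2}N.
\]
It follows that
\[
\frac{\operatorname{Var}W}{(\E W)^2}\le\frac1{\E W}+\frac{4c^2}N\le\frac{10^c+4c^2}M\le\eta^2.
\]
The total variation distance from $U$ is thus $\frac12\E|W/\E W-1|\le\eta$. Under the reweighted law, the expectation of $W^{-1/2}$ is $\E\sqrt W/\E W\le(\E W)^{-1/2}\le\eta$.
\end{proof}

\end{document}
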